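# Simultaneous Inference for Local Linear Extremile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression extremiles are weighted averages of conditional quantiles that can be read as expected maxima and minima. Their local linear estimator is known to be asymptotically normal at one level and one value of a scalar covariate, when the error in its weights is negligible. We study this estimator for independent data, Nadaraya–Watson weights and $d$ covariates. At a fixed level we obtain its limit law at the rate $n^{2/(d+4)}$, including the effect of the weights, under second-order smoothness and second moments. We then consider undersmoothed estimators and smooth conditional densities with a common support and regular tails of index at most $\gamma<1/2$. Asymptotic normality extends to intermediate levels. For bandwidth $h$, and $nh^d\alpha_n$ larger than a power of $\log n$, we study the maximal standardized error over a cube of covariate values and all levels in $[\alpha_n,1-\alpha_n]$. Its law is approximated by that of a Gaussian supremum if $(n\alpha_n)^{1-2\gamma}h^d\log n\to\infty$. This condition is necessary for positive responses whose tail has exact order $\gamma$. A light Winsorization removes it and yields asymptotically exact simultaneous confidence bands.

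**Keywords:** Confidence bands; Gaussian approximation; Heavy tails; Intermediate levels; Regression extremiles; Winsorization.

## 1 Introduction

Extremiles were proposed by Daouia *et al.* [9] as a least squares counterpart of quantiles. Suppose that a response $Y$ has, given $X=x\in\mathbb R^d$, a continuous distribution function $F(\cdot|x)$ with quantiles $q_u(x)$ and a finite mean. For $\tau\in(0,1)$, put $r=r(\tau)=\log(1/2)/\log\max(\tau,1-\tau)\ge1$. The regression extremile of level $\tau$ is

$$\xi_\tau(x)=\int_0^1q_u(x)J_\tau(u)\,du,\qquad J_\tau(u)=\begin{cases}r(1-u)^{r-1}&\text{if }\tau\le1/2,\\ ru^{r-1}&\text{if }\tau\ge1/2.\end{cases}\tag{1}$$

For integer $r$, this is the expected minimum or maximum of $r$ independent draws from $F(\cdot|x)$.

Daouia *et al.* [10] estimate $\xi_\tau(x)$ by a local linear fit with bandwidth $h$, whose weights involve a first-step estimator of $F(\cdot|x)$. Their Theorem 1 gives asymptotic normality for $d=1$, fixed $(x,\tau)$, $nh^5\to0$ and $2+\delta$ moments. It assumes that the first step can be ignored, which they verify when $r\ge2$ and the first step converges faster than the final estimator. The case $d>1$ is left open. Applications, however, display a whole family of curves that reaches far into the tails, and a pointwise theorem does not describe the error of such a family.

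Later work has extended the model in other ways. Battagliola and Bladt [1] bound the bias and variance for functional covariates, and Chen and Wang [3] use reproducing kernel Hilbert spaces. Jiang *et al.* [12] prove pointwise normality, with a bias term, for a different estimator, which plugs a kernel estimate of $F(\cdot|x)$ into (1). Olma [15] analyzes the role of the first step for truncated conditional means. In the tails, [10] treats an extrapolated extremile estimator and [11] treats quantiles and expectiles, both at a fixed covariate value. Li and Peng [14] build bands along a time index for time-varying tails. To our knowledge, no distributional result covers regression extremiles jointly in $x$ and $\tau$.

We provide such a result for the estimator of [10] with a Nadaraya–Watson first step. Our contributions are (i) its limit law at every fixed level and in every dimension, under second moments, without undersmoothing or neglecting the first step; (ii) its asymptotic normality at intermediate levels; (iii) a Gaussian approximation of its maximal error over $(x,\tau)$, under a condition that is also necessary for positive responses with exact power tails; and (iv) a Winsorized version with asymptotically exact bands, at all levels within a logarithmic factor of the edge of the local sample. Results (ii)–(iv) need undersmoothing and the density and tail conditions of Section 4.1.

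Section 2 introduces the two functions that drive the estimation error. Fixed levels are treated in Section 3. Section 4 covers intermediate levels and simultaneous inference, and Section 5 discusses the scope of the results. Proofs are collected in the supplementary material.

## 2 Influence functions of regression extremiles

The error of the estimator has one part due to the responses and one part due to the estimated weights.

**Definition 1** *The response and weight influence functions of $\xi_\tau(x)$ are*

$$\chi_{x,\tau}(y)=J_\tau(F(y|x))\{y-\xi_\tau(x)\},$$

$$\phi_{x,\tau}(y)=\int_0^1\{\mathbb 1(F(y|x)\le v)-v\}\{q_v(x)-\xi_\tau(x)\}J_\tau'(v)\,dv.$$

The variance in [10] is proportional to $V_\tau(x)=\mathbb E[\chi_{x,\tau}^2(Y)|X=x]$. One further quantity determines all second moments of the pair.

**Proposition 1** *Let $\mathbb E(Y^2|X=x)<\infty$. Then $\chi_{x,\tau}(Y)$ and $\phi_{x,\tau}(Y)$ are centered given $X=x$, and there is $W_\tau(x)\in(0,4V_\tau(x)]$ such that*

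$$\mathbb E[\phi_{x,\tau}^2(Y)|X=x]=(r-1)^2W_\tau(x),\qquad 2\,\mathbb E[\chi_{x,\tau}(Y)\phi_{x,\tau}(Y)|X=x]=(r-1)W_\tau(x).$$

For $\tau\ne1/2$ the two parts are thus positively correlated, whatever the distribution.

## 3 Estimation at a fixed level

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Given a kernel $L$ and bandwidths $h=h_n$ and $b=b_n$, write $L_h=h^{-d}L(\cdot/h)$ and $N=nh^d$. The first step is

$$\widehat F(y|x)=\sum_{i=1}^n\mathbb 1(Y_i\le y)L_b(X_i-x)\Big/\sum_{i=1}^nL_b(X_i-x).\tag{2}$$

The estimator $\check\xi_\tau(x)$ of [10] is the intercept $\theta_0$ in the minimizer of

$$\sum_{i=1}^nJ_\tau\big(\widehat F(Y_i|x)\big)\{Y_i-\theta_0-\theta_1^T(X_i-x)\}^2L_h(X_i-x).\tag{3}$$

Estimators are set to zero where they are undefined. We use the following conditions.

**(C1)** In a neighborhood of $x$, the joint density $f(\cdot,y)$ is twice continuously differentiable. There, $f$ and its derivatives of orders one and two are bounded in absolute value by a function $H(y)$ with $\int(1+y^2)H(y)\,dy<\infty$.

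**(C2)** The density of $X$ satisfies $f_X(x)>0$.

**(C3)** $L$ is a bounded symmetric density supported in the unit ball. We put $\Sigma=\int ww^TL(w)\,dw$.

**(C4)** $b\to0$, $h=O(b)$ and $N\to\infty$.

Define

$$\sigma_n^2(x,\tau)=\frac{1}{Nf_X(x)}\left[\|L\|_2^2V_\tau(x)+\Big(\frac hb\Big)^d\Big\{(r-1)\!\int\! L(w)L\Big(\frac{hw}b\Big)dw+(r-1)^2\|L\|_2^2\Big\}W_\tau(x)\right].\tag{4}$$

**Theorem 1** *Let (C1)–(C4) hold and $Nb^4=O(1)$. For every $\tau\in(0,1)$,*

$$\frac{\check\xi_\tau(x)-\xi_\tau(x)-h^2B_1-b^2B_2}{\sigma_n(x,\tau)}\xrightarrow{d}\mathcal N(0,1).$$

*Here, with derivatives of $f$ taken in its first argument at $(x,y)$,*

$$B_1=\frac{\int\chi_{x,\tau}\operatorname{tr}(\Sigma\nabla^2f)\,dy}{2f_X(x)}-\frac{\big(\int J_\tau(F(y|x))\nabla f\,dy\big)^T\Sigma\int\chi_{x,\tau}\nabla f\,dy}{f_X^2(x)},\qquad B_2=\frac{\int\phi_{x,\tau}\operatorname{tr}(\Sigma\nabla^2f)\,dy}{2f_X(x)}.$$

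The choice $h\asymp b\asymp n^{-1/(d+4)}$ gives the rate $n^{2/(d+4)}$. For $d=1$, the term $B_1$ already appears in Lemma A.1 of [10]. Taking $d=1$, $b\asymp n^{-1/5}$ and $nh^5\to0$ recovers the limit in [10], now for every $\tau$.

By (4), when $\tau\neq1/2$ the variance in [10] is asymptotically correct if and only if $h/b\to0$. For example, a uniform response on $(0,1)$ and $r=2$ give $V_\tau=8/135$ and $W_\tau=2/135$. With $b=h$ the variance is then multiplied by $3/2$. A nominal 95% interval that ignores the first step has asymptotic coverage of about 89%.

## 4 Extremal regression and simultaneous inference

The level may now move with $n$, and $x$ ranges over a closed cube $\mathcal X$ of positive volume inside an open set $\mathcal O$.

### 4.1 Model assumptions

Put $\Lambda(u)=\log[e/\{u(1-u)\}]$. For $0<\alpha\le1/2$, define the spacings $a^+(\alpha|x)=q_{1-\alpha/2}(x)-q_{1-\alpha}(x)$ and $a^-(\alpha|x)=q_\alpha(x)-q_{\alpha/2}(x)$.

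**(E1)** On $\mathcal O$, $f_X$ is positive and twice continuously differentiable. The conditional density $f(y|x)$ is positive for $y$ in a fixed open interval, zero outside it, and twice continuously differentiable in $x\in\mathcal O$. For some $C$ and $\kappa\ge1$, the first and second derivatives of $\log f(y|x)$ in $x$ are bounded in absolute value by $C\Lambda^\kappa(F(y|x))$.

**(E2)** There are $\gamma\in(0,1/2)$ and $\beta,C>0$ such that, for $x\in\mathcal X$ and both signs, $|q_{1/2}(x)|\le C$, $C^{-1}\le a^\pm(1/2|x)\le C$, and

$$C^{-1}(\alpha'/\alpha)^{\beta}\le\frac{a^\pm(\alpha'|x)}{a^\pm(\alpha|x)}\le C(\alpha/\alpha')^{\gamma}\qquad\text{for }0<\alpha'\le\alpha\le1/2.$$

**(E3)** $L$ is Lipschitz continuous and $L(0)>0$.

Condition (E2) is a Potter-type bound. It requires no domain of attraction and no second-order regular variation. Conditions (E1) and (E2) cover smooth location-scale models with Gaussian errors, or with Student errors of more than two degrees of freedom. They also cover Pareto and Fréchet models with a smooth tail index $\gamma(x)\le\gamma$. We write $\nu=\min(1-2\gamma,1/3)$.

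### 4.2 Estimators and main results

The normalization (4) remains valid whenever the expected number of local observations on each side of $q_\tau(x)$ diverges.

**Theorem 2** *Let (C3), (C4) and (E1)–(E3) hold, and let $x\in\mathcal X$. Let $\tau_n\in(0,1)$ be any sequence with $N\tau_n(1-\tau_n)\to\infty$ and $N\tau_n(1-\tau_n)b^4(\log n)^{4\kappa}\to0$. Then*

$$\{\check\xi_{\tau_n}(x)-\xi_{\tau_n}(x)\}/\sigma_n(x,\tau_n)\xrightarrow{d}\mathcal N(0,1).$$

For simultaneous inference, let $\alpha_n\in(0,1/2]$ and $\Theta_n=\mathcal X\times[\alpha_n,1-\alpha_n]$. In $L^2(\mathbb R^{d+1})$, consider

$$\psi_{x,\tau}(x',y)=\{L_h(x'-x)\chi_{x,\tau}(y)+L_b(x'-x)\phi_{x,\tau}(y)\}\sqrt{f(y|x)}.$$

By Proposition 1, $\|\psi_{x,\tau}\|_2^2=nf_X(x)\sigma_n^2(x,\tau)$. Put $\psi^0=\psi/\|\psi\|_2$, and let $\mathbb G_n$ be the continuous centered Gaussian field with covariance $\langle\psi^0_{x,\tau},\psi^0_{x',\tau'}\rangle$. For an estimator $\hat\xi$, set $\mathcal S_n(\hat\xi)=\sup_{\Theta_n}|\hat\xi_\tau(x)-\xi_\tau(x)|/\sigma_n(x,\tau)$. The simultaneous analogue of asymptotic normality is

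$$\sup_{s\in\mathbb R}\Big|\mathbb P\big(\mathcal S_n(\hat\xi)\le s\big)-\mathbb P\Big(\sup_{\Theta_n}|\mathbb G_n|\le s\Big)\Big|\to0.\tag{5}$$

We also introduce a modified estimator. Let $n_0=\lceil\log^2n\rceil$. Among the responses with $\|X_i-x\|\le h$, replace the $n_0$ largest by the next largest, and the $n_0$ smallest by the next smallest. Use these values inside the square in (3), leave the weights unchanged, and call the intercept $\tilde\xi_\tau(x)$. No knowledge of $\gamma$ is needed.

**Theorem 3** *Let (C3), (C4) and (E1)–(E3) hold, with $N\alpha_n\ge(\log n)^{14/\nu}$ and $Nb^4(\log n)^{4\kappa+2}\to0$.*

*(i) The Winsorized estimator $\tilde\xi$ satisfies (5).*

*(ii) The original estimator $\check\xi$ satisfies (5) if*

$$(n\alpha_n)^{1-2\gamma}\,h^d\log n\to\infty.\tag{6}$$

*(iii) Suppose also that $Y>0$ and that, for some $c>0$, $a^+(\alpha|x)\ge c\alpha^{-\gamma}$ for all $\alpha\le1/2$ and all $x$ in a set $\mathcal X_0\subset\mathcal X$ of positive measure. Then $\check\xi$ satisfies (5) if and only if (6) holds.*

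Up to logarithms, pointwise normality reaches tail probabilities of order $1/(nh^d)$. Under the tail condition in (iii), the simultaneous approximation for $\check\xi$ stops at $1/(nh^{d/(1-2\gamma)})$. If moreover $\gamma>2/(d+4)$, it fails for every bandwidth allowed in the theorem, even on a fixed range of levels. Winsorization restores the pointwise range, again up to logarithms.

The failure is caused by one large observation, a mechanism known for high-dimensional sample means [19]. In that setting, trimming and Winsorization were proposed as remedies by Resende [16] and Kock and Preinerstorfer [13]. The additional difficulty here is that the weights in (3) depend on the ranks of the responses through $J_\tau$. This function is not Lipschitz for $1<r<2$, and it concentrates at an endpoint as $r\to\infty$.

### 4.3 Confidence bands

Keep each observation independently with probability $1/2$. Let $\tilde\xi^*$ be the Winsorized estimator computed from the retained data, with the same $h$, $b$ and $n_0$. Conditionally on the sample, let $\hat\sigma(x,\tau)$ be the median of $|\tilde\xi^*_\tau(x)-\tilde\xi_\tau(x)|/\Phi^{-1}(3/4)$, where $\Phi$ is the standard normal distribution function. Let $\hat c_p$ be the conditional $p$-quantile of $\sup_{\Theta_n}|\tilde\xi^*-\tilde\xi|/\hat\sigma$.

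**Corollary 1** *Under the conditions of Theorem 3(i), $\sup_{\Theta_n}|\hat\sigma/\sigma_n-1|=o_{\mathbb P}(1/\log n)$ and, for every $p\in(0,1)$,*

$$\mathbb P\Big(|\tilde\xi_\tau(x)-\xi_\tau(x)|\le\hat c_p\,\hat\sigma(x,\tau)\ \text{ for all }(x,\tau)\in\Theta_n\Big)\to p.$$

The passage from Gaussian approximation to bands follows Chernozhukov *et al.* [5]. Half-sampling was used for simultaneous inference in [17], and bootstrap quantiles were used to estimate scale in [8].

## 5 Concluding remarks

Under (E1)–(E3), one variance formula describes the local linear extremile estimator from the regression mean to intermediate levels, and the Winsorized estimator supports inference on the whole extremile surface. The results have limits. They concern the first step (2), whereas Theorem 1 of [10] allows any uniformly consistent first step whose effect is assumed negligible. Section 4 excludes supports that move with $x$, tail indices of $1/2$ or more, and extrapolation beyond the local sample. The exponent $14/\nu$ has not been optimized, and we make no claim about finite-sample coverage.

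## References

[1] Battagliola, M.L. and Bladt, M. (2024). Extremile scalar-on-function regression. arXiv:2405.20817.

[2] Brown, A., Halmos, P.R. and Shields, A.L. (1965). Cesàro operators. *Acta Sci. Math. (Szeged)*, **26**, 125–137.

[3] Chen, F. and Wang, C. Estimation of conditional extremiles in reproducing kernel Hilbert spaces with application to large commercial banks data. *Statist. Sinica*, doi:10.5705/ss.202025.0294.

[4] Chernoff, H. and Savage, I.R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.*, **29**, 972–994.

[5] Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.*, **42**, 1787–1818.

[6] Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, **162**, 47–70.

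[7] Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, **45**, 2309–2352.

[8] Chernozhukov, V., Fernández-Val, I. and Melly, B. (2013). Inference on counterfactual distributions. *Econometrica*, **81**, 2205–2268.

[9] Daouia, A., Gijbels, I. and Stupfler, G. (2019). Extremiles: A new perspective on asymmetric least squares. *J. Amer. Statist. Assoc.*, **114**, 1366–1381.

[10] Daouia, A., Gijbels, I. and Stupfler, G. (2022). Extremile regression. *J. Amer. Statist. Assoc.*, **117**, 1579–1586.

[11] Daouia, A., Stupfler, G. and Usseglio-Carleve, A. (2023). Inference for extremal regression with dependent heavy-tailed data. *Ann. Statist.*, **51**, 2040–2066.

[12] Jiang, R., Jones, M.C., Yu, K. and Wang, J. (2025). Average quantile regression: a new non-mean regression model and coherent risk measure. arXiv:2506.23059.

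[13] Kock, A.B. and Preinerstorfer, D. (2025). High-dimensional Gaussian and bootstrap approximations for robust means. Preprint.

[14] Li, S. and Peng, L. (2026). Time-varying tails: estimation, inference, and risk measurement. arXiv:2611.06005.

[15] Olma, T. (2021). Nonparametric estimation of truncated conditional expectation functions. arXiv:2109.06150.

[16] Resende, L. (2024). Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means. arXiv:2410.22085.

[17] Ritzwoller, D.M. and Syrgkanis, V. (2024). Simultaneous inference for local structural parameters with random forests. Preprint.

[18] van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.

[19] Zhang, D. and Wu, W.B. (2017). Gaussian approximation for high dimensional time series. *Ann. Statist.*, **45**, 1895–1919.

---

# Supplementary Material

## A Proofs

We drop $x$ and $\tau$ from the notation where possible. The letters $C$ and $c$ denote positive constants that may change from line to line. It suffices to analyze levels $\tau\ge1/2$. Indeed, replacing $Y$ by $-Y$ maps $\tau$ to $1-\tau$ and changes the signs of $\xi$, $\chi$ and $\phi$. It also turns $\widehat F$ into its left-continuous version, for which all arguments are the same.

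**Proof of Proposition 1.** Put $g(u)=J(u)(q_u-\xi)$ and $G(u)=\int_u^1g(v)\,dv/v$. Since $\int g=0$ and $J'(v)=(r-1)J(v)/v$, we have $\phi=(r-1)G(F)$. Also $\chi(Y)=g(F(Y))$ almost surely given $X=x$.

Hardy's inequality gives $\|G\|_2\le2\|g\|_2$. Applied to $|g|$, it also justifies Fubini's theorem in

$$\int G=\int g=0,\qquad\int G^2=\iint\frac{g(v)g(v')}{\max(v,v')}\,dv\,dv'=2\int gG.$$

The second identity is the classical isometry property associated with the Cesàro operator [2]. Take $W=\int G^2$. It is positive because the continuity of $F$ implies $g\ne0$. ∎

We next fix the notation used in all remaining proofs. Let $w_i=(X_i-x)/h$. For a monomial $P$ of degree at most two, put $\mu_P=\int PL$ and

$$M_P(A)=\frac1{Nf_X(x)}\sum_{i=1}^nP(w_i)L(w_i)\mathbb 1(Y_i\in A).$$

Let $M_b$ be $M_1$ with $h$ replaced by $b$ throughout, so that $\widehat F(y)=M_b((-\infty,y])/M_b(\mathbb R)$. A superscript $c$ denotes centering at the expectation. The measure $\mathbb EM_P$ has density

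$$y\mapsto\int P(w)L(w)f(x+hw,y)\,dw\big/f_X(x).\tag{A.1}$$

Let $S$ have entries $\int J(\widehat F)\,dM_{PP'}$ and let $Q$ have entries $\int(y-\xi)J(\widehat F)\,dM_P$. Here $P$ and $P'$ range over the constant (block 0) and the $d$ coordinates (block 1). Then $\check\xi-\xi$ is the first coordinate of $S^{-1}Q$:

$$\check\xi-\xi=\frac{Q_0-S_{01}S_{11}^{-1}Q_1}{S_{00}-S_{01}S_{11}^{-1}S_{10}}.\tag{A.2}$$

If an interval $A$ is cut into intervals $A_1,\dots,A_K$, then for every finite signed measure $M$ and every function $D$ of bounded variation on $A$,

$$\Big|\int_AD\,dM\Big|\le\{K\|D\|_\infty+\mathrm{TV}(D)\}\max_l\ \sup_{\text{intervals }A'\subset A_l}|M(A')|.\tag{A.3}$$

To see this, write $D$ on $A_l$ as one of its values plus a signed mixture of indicators of subintervals. The total weight of the mixture is at most the variation of $D$ on $A_l$.

**Proof of Theorem 1.** We use a decomposition of Chernoff–Savage type [4]. Put $D=J(\widehat F)-J(F)$. This vanishes if $r=1$, so let $r>1$ in Steps 1 and 2.

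*Step 1: linearizing the weights.* Write $\widehat F-F=\Gamma/M_b(\mathbb R)$, where $\Gamma(y)=\int\{\mathbb 1(y'\le y)-F(y)\}\,dM_b(y')$. We have $M_b(\mathbb R)\to1$ in probability. By (C1),

$$\int|\mathbb 1(y'\le y)-F(y)|H(y')\,dy'\le C(1+|y|)^{-2}.$$

Bounding the mean of $\Gamma(y)$ by a Taylor expansion in (A.1), and its variance directly, gives

$$(1+|y|)\,\mathbb E|\Gamma(y)|\le C\{b^2+(nb^d)^{-1/2}\}\le CN^{-1/2}.\tag{A.4}$$

As $\widehat F$ is monotone and $F$ is continuous, $\|\widehat F-F\|_\infty$ and $\|D\|_\infty$ tend to zero in probability.

Let $\omega(u,\delta)$ be the supremum of $|\{J(u')-J(u)\}/(u'-u)-J'(u)|$ over $u'\in[0,1]$ with $0<|u'-u|\le\delta$. Then $\omega\le C(1+u^{r-2})$, by concavity if $r<2$ and by Lipschitz continuity otherwise. Dominated convergence gives $\int_0^1\omega(u,\delta)\,du\to0$ as $\delta\to0$.

On $\{\|\widehat F-F\|_\infty\le\delta\}$, replacing $D$ by $J'(F)(\widehat F-F)$ in $\int(y-\xi)D\,dF$ causes an error of at most $\int|y-\xi||\Gamma|\omega(F,\delta)\,dF/M_b(\mathbb R)$. By (A.4), the numerator has expectation at most $CN^{-1/2}\int\omega(u,\delta)\,du$. Moreover $\int(y-\xi)J'(F)\Gamma\,dF=\int\phi\,dM_b$, which is $O_{\mathbb P}(N^{-1/2})$ by (A.4). Therefore

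$$\int(y-\xi)D\,dF=\int\phi\,dM_b+o_{\mathbb P}(N^{-1/2}).$$

*Step 2: the cross term.* Let $g(y)$ be $1$ or $y-\xi$. The process $y\mapsto\sqrt N\int_{-\infty}^yg\,dM_P^c$ is, up to a constant, the empirical process of the functions $h^{-d/2}P(w_i)L(w_i)g(Y_i)\mathbb 1(Y_i\le y)$.

Their envelopes have bounded second moments and satisfy Lindeberg's condition, because $\int g^2H<\infty$. Their $L^2$ increments are at most a constant times the totally bounded semimetric $|\int_y^{y'}g^2H|^{1/2}$. Their $L^2$ bracketing numbers are $O(\delta^{-2})$ uniformly in $n$, and their covariances converge. Under these conditions the process converges weakly to a tight Gaussian limit [18, Theorem 19.28]. It is thus asymptotically equicontinuous for this semimetric.

Apply (A.3) to $g\,dM_P^c$, with a fixed partition that is arbitrarily fine for the semimetric. Since $\mathrm{TV}(D)\le2r$ and $\|D\|_\infty=o_{\mathbb P}(1)$, we obtain $\int gD\,dM_P^c=o_{\mathbb P}(N^{-1/2})$.

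*Step 3: conclusion.* Write

$$\int gJ(\widehat F)\,dM_P=\int gJ(F)\,dM_P+\mu_P\!\int gD\,dF+\int gD\,dM_P^c+\int gD\,d(\mathbb EM_P-\mu_PF).$$

In $L^1((1+|y|)dy)$, the density (A.1) equals $\mu_Pf(y|x)+o(1)$. For the vector of coordinates it equals $h\Sigma\nabla f/f_X+o(h)$. For $P=1$ it equals $f(y|x)+h^2\operatorname{tr}(\Sigma\nabla^2f)/(2f_X)+o(h^2)$. Hence $S_{00}\to1$ and $S_{11}\to\Sigma$ in probability, and

$$S_{10}=\frac{h\Sigma}{f_X}\int J(F)\nabla f\,dy+o_{\mathbb P}(h)+O_{\mathbb P}(N^{-1/2}).$$

The same expansion holds for $Q_1$, with $\chi$ in place of $J(F)$. Also $Q_0=\int\chi\,dM_1+\int\phi\,dM_b+o_{\mathbb P}(N^{-1/2})$. Since $h^2+b^2=O(N^{-1/2})$, (A.2) gives

$$\check\xi-\xi-h^2B_1-b^2B_2=\int\chi\,dM_1^c+\int\phi\,dM_b^c+o_{\mathbb P}(N^{-1/2}).$$

We have $|\chi|+|\phi|\le C(1+|y|)$, because $\phi(y)=\int_{F(y)}^1(q_v-\xi)\,dJ(v)$ and $q_v\ge y$ in this integral. By (C1) and Proposition 1, the leading sum has variance $\sigma_n^2(1+o(1))\asymp1/N$ and satisfies Lindeberg's condition. ∎

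Theorems 2 and 3 rest on five lemmas. In all of them, (C3), (C4) and (E1)–(E3) hold, $x\in\mathcal X$, $1\le r\le N$, and constants do not depend on $(n,x,\tau)$. Put

$$k=N/r,\qquad\ell=(\log n)^\kappa,\qquad\eta=b\ell,\qquad a=a^+(1/(2r)|x),\qquad\epsilon=\sqrt{m/k}.$$

The sequence $m\to\infty$ will be chosen so that $\epsilon\to0$ and $\eta^2\le\epsilon$. Note that $r\asymp1/(1-\tau)$. For $u\in(0,1)$, define

$$t=r(1-u),\qquad\rho=\min(u,t),\qquad j(u)=u^{r-1},\qquad z(u)=(q_u-\xi)/a,\qquad d\lambda=r\,du.$$

Thus $\int j\,d\lambda=1$ and $\int zj\,d\lambda=0$.

**Lemma A.1.** *(i) For fixed $c>0$ and $p$, and all $s\in(0,1]$,*

$$\int_{\rho\le s}\rho^{-p}e^{-ct}d\lambda\le Cs^{1-p}\ \ (0\le p<1),\qquad\int_{\rho\ge s}\rho^{-p}e^{-ct}d\lambda\le Cs^{1-p}\ \ (p>1).$$

*(ii) We have $j\le e^{1-t}$, $cr^{-\beta}\le a\le Cr^\gamma$ and $|z|\le C\rho^{-\gamma}(1+t)^\beta$.*

*(iii) We have $V\asymp ra^2$ and $\sigma_n\asymp a/\sqrt k$.*

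**Proof of Lemma A.1.** (i) The measure $e^{-ct}d\lambda$ has bounded total mass. It gives mass at most $s$ to $\{t\le s\}$. If $s\le1/2$, it gives mass at most $sre^{-cr/2}\le Cs$ to $\{u\le s\}$. Now sum over dyadic ranges of $\rho$.

(ii) The first bound follows from $\log u\le u-1$, and the second from (E2). Let $u_0=1-1/(2r)$. Summing dyadic spacings in (E2) bounds $|q_u-q_{u_0}|$ by $Cat^{-\gamma}$ if $u\ge u_0$, and by $Cat^\beta$ if $1/2\le u\le u_0$. If $u<1/2$, then $t\ge r/2$, and the same summation gives $q_{1/2}-q_u\le Cu^{-\gamma}\le Cat^\beta u^{-\gamma}$. So $|q_u-q_{u_0}|\le Ca\rho^{-\gamma}(1+t)^\beta$ for all $u$. Integrating against $j\,d\lambda$ gives $|\xi-q_{u_0}|\le Ca$, and the bound on $z$ follows.

(iii) We have $V=ra^2\int z^2j^2d\lambda$, and the integral is bounded by (i) and (ii). The function $z$ increases by one between $t=1/2$ and $t=1/4$. Hence $|z|\ge1/2$ on $\{t\le1/4\}$ or on $\{1/2\le t\le3/4\}$. On both sets $j\ge1-t\ge1/4$, so the integral is also bounded below. Finally, by Minkowski's inequality and $j'(v)\,dv\le(j/v)\,d\lambda$,

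$$\mathbb E[\phi^2(Y)|X=x]^{1/2}\le a\sqrt r\int|z|j\sqrt{t/u}\,d\lambda\le Ca\sqrt r.$$

The order of $\sigma_n$ follows from (4), Proposition 1 and $h=O(b)$. □

To include the bootstrap, we multiply the $i$th term of each measure $M$ by $e_i$. Either $e_i\equiv1$, or the $e_i$ are independent, uniform on $\{0,2\}$ and independent of the data. Let $U_i=F(Y_i|x)$. Let $\hat\lambda_P$ and $\hat\lambda_b$ be $r$ times the images of $M_P$ and $M_b$ under $F(\cdot|x)$. Put $\mathcal U=[n^{-4},1-n^{-4}]$.

**Lemma A.2.** *(i) If $\|x'-x\|=O(b)$ and one of $F(y|x)$, $F(y|x')$ lies in $\mathcal U$, then $F(y|x')$, $1-F(y|x')$ and $f(x',y)$ equal $1+O(\eta)$ times their values at $x$.*

*(ii) On $\mathcal U$, $\mathbb E\hat\lambda_P$ has $\lambda$-density $\mu_P+O(\eta)$, while $\mathbb E\hat\lambda_1$ and $\mathbb E\hat\lambda_b$ have density $1+O(\eta^2)$. Outside $\mathcal U$, these measures have total variation $O(n^{-3})$.*

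*(iii) On an event $\mathcal E$ of probability at least $1-Ck^2e^{-cm}$, each centered measure $\hat\lambda^c_P$ and $\hat\lambda^c_b$ satisfies*

$$|\hat\lambda^c(A)|\le C\{\epsilon\sqrt{T\lambda(A)}+\epsilon^2T\}\quad\text{for all }T\ge1\text{ and all intervals }A\subset\{t\le T\}.\tag{A.5}$$

**Proof of Lemma A.2.** Let $\partial$ denote differentiation along a segment in $x$, at unit speed. Integrating the bound in (E1) over the tail of smaller probability gives, almost everywhere on the segment,

$$|\partial F(y|x)|\le CF(1-F)\Lambda^\kappa(F).\tag{A.6}$$

So $\log F$, $\log(1-F)$ and $\log f$ have derivatives $O(\ell)$ as long as $\Lambda(F)\le5\log n$. Since $\eta\to0$, this inequality persists on the segment between $x$ and $x'$. This proves (i). On that segment the second derivatives of $f(\cdot,y)$ are $O(\ell^2)f(x,y)$. Hence (ii) follows from (i), (A.1) and the symmetry of $L$.

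For (iii), the summands of $\hat\lambda^c(A)$ are bounded by $C/k$, and its variance is at most $C\{\lambda(A)+\epsilon^2\}/k$. By Bernstein's inequality, (A.5) fails for a given pair $(A,T)$ with probability at most $2e^{-cmT}$.

Cut $(0,1)$ into cells of $\lambda$-length $\epsilon^2$, starting from $u=1$. At most $Ck^2T^2$ intervals are unions of cells that meet $\{t\le T\}$. Take a union bound over these intervals and over integers $T$. Any other interval in $\{t\le T\}$ differs from such a union by parts of two cells. On each of these cells, $\hat\lambda_1$, $\hat\lambda_b$ and their means have mass $O(\epsilon^2T)$. Since $|\hat\lambda_P|\le\hat\lambda_1$, (A.5) follows. □

Define the interval $\mathcal C=\{\rho\ge C_0\epsilon^2\}\subset\mathcal U$, where $C_0\ge1$ is fixed in the next proof. Put

$$\bar\chi=zj\mathbb 1_{\mathcal C},\qquad\bar\phi(u)=\int_{\mathcal C}\{\mathbb 1(u\le v)-v\}z(v)j'(v)\,dv.$$

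Let $\phi_0$ be the same integral over $(0,1)$. Then $\chi=ra\,(zj)(F)$ and $\phi=ra\,\phi_0(F)$. The function $u\mapsto\mathbb 1(u\le v)-v$ has $\lambda$-integral zero, $L^1(\lambda)$ norm $2vt(v)$ and $L^2(\lambda)$ norm $\sqrt{vt(v)}$. Hence $\int\bar\phi\,d\lambda=0$. Minkowski's inequality and Lemma A.1 give

$$\|\bar\phi\|_{L^1(\lambda)}\le C,\quad\ \|\bar\chi\|_\infty+\|\bar\phi\|_\infty\le C\epsilon^{-2\gamma},\quad\ \|\bar\chi-zj\|_{L^2(\lambda)}+\|\bar\phi-\phi_0\|_{L^2(\lambda)}\le C\epsilon^{1-2\gamma}.\tag{A.7}$$

Write $\hat u=\widehat F(q_u|x)$ and $\mathcal L=\int\bar\chi\,d\hat\lambda_1^c+\int\bar\phi\,d\hat\lambda_b^c$.

**Lemma A.3.** *On $\mathcal E$, for $g\in\{1,z\}$,*

$$\int_{\mathcal C}gj(\hat u)\,d\hat\lambda_P=\mu_P\int gj\,d\lambda+O(\epsilon+\eta),\qquad\int_{\mathcal C}zj(\hat u)\,d\hat\lambda_1=\mathcal L+O(\epsilon^{1+\nu}+\eta^2).$$

**Proof of Lemma A.3.** *Step 1: the weights.* For $A\subset\{t\le T\}$ we have $\eta^2\lambda(A)\le\epsilon\sqrt{T\lambda(A)}$. So (A.5) also holds for $\hat\lambda_b-\lambda$. Apply it to $(0,u]$ with $T=r$, and to $(u,1)$ with $T=\max(1,t)$. If $\rho\ge\epsilon^2$, both masses have relative error $O(\epsilon\rho^{-1/2})$. Also $\hat\lambda_b((0,1))=r(1+O(\epsilon))$. For $C_0$ large, it follows that

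$$|\hat u-u|\le C\epsilon\rho^{-1/2}u(1-u)\le u(1-u)/2\qquad\text{on }\mathcal C.\tag{A.8}$$

Put $\delta=r(\hat u-u)/u$. Then $j(\hat u)=j(u)(1+\delta/r)^{r-1}$ and $|\delta|\le t\min(1/2,C\epsilon\rho^{-1/2})$. For $|v|\le r/2$, the function $(1+v/r)^{r-1}$ and its first two derivatives are bounded by $Ce^{|v|}$. Therefore, on $\mathcal C$,

$$j(\hat u)\le Ce^{-t/2},\qquad|j(\hat u)-j(u)|+|j'(u)(\hat u-u)|\le C\epsilon\rho^{-1/2}e^{-t/3},$$

$$|j(\hat u)-j(u)-j'(u)(\hat u-u)|\le C\epsilon^2\rho^{-1}e^{-t/3}.$$

*Step 2: the centered measures.* Cut $\mathcal C$ into blocks of two types, each with an associated pair $(s,T)$:

- the sets $\{u>1/2,\ 2^{i-1}<t\le2^i\}$ for $i\in\mathbb Z$, with $(s,T)=(\min(2^i,1),\max(2^i,1))$;
- the sets $\{2^{-i-1}<u\le2^{-i}\}$ for $i\ge1$, with $(s,T)=(2^{-i},r)$.

On a nonempty block, $\rho\asymp s\ge\epsilon^2$, $1+t\asymp T$ and $t\le T$. Its $\lambda$-length is at most $sT$.

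Let $D=g\{j(\hat u)-j\}$. The functions $g$, $j$ and $j(\hat u)$ are monotone. Hence, on a block, $\mathrm{TV}(D)\le Cs^{-\gamma}e^{-cT}$ and $\|D\|_\infty\le C\epsilon s^{-1/2-\gamma}e^{-cT}$. Use (A.3) with $K=\lceil\sqrt s/\epsilon\rceil$ equal pieces, together with (A.5). The block contributes at most

$$Cs^{-\gamma}Te^{-cT}\big(\epsilon\sqrt{s/K}+\epsilon^2\big)\le C\epsilon^{3/2}s^{1/4-\gamma}Te^{-cT}$$

to $|\int D\,d\hat\lambda_P^c|$. Replace $\gamma$ by $\max(\gamma,1/3)$ and sum over the blocks. This gives $\int_{\mathcal C}D\,d\hat\lambda^c_P=O(\epsilon^{1+\nu})$.

The same argument for $gj$, with $K=1$, gives block contributions of at most $C\epsilon s^{1/2-\gamma}Te^{-cT}$. Hence $\int_{\mathcal C}gj\,d\hat\lambda^c_P=O(\epsilon)$.

*Step 3: the means.* Replacing $\mathbb E\hat\lambda_P$ by $\mu_P\lambda$ costs $O(\eta)$, and $O(\eta^2)$ if $P=1$. By Step 1 and Lemma A.1,

$$\int_{\mathcal C}gj(\hat u)\,d\lambda=\int gj\,d\lambda+\int_{\mathcal C}gj'(u)(\hat u-u)\,d\lambda+O(\epsilon^{2-2\gamma}),$$

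and the middle term is $O(\epsilon)$. For $g=z$, that term equals

$$\frac{r}{\hat\lambda_b((0,1))}\int\bar\phi\,d\hat\lambda_b=\int\bar\phi\,d\hat\lambda_b+O(\epsilon^2).$$

Finally, $\int\bar\phi\,d\mathbb E\hat\lambda_b=O(\eta^2+\epsilon^2)$ by (A.7) and Lemma A.2(ii). Adding the terms proves both assertions. □

Define

$$\zeta(x',y)=\frac{ar\{L_h(x'-x)\bar\chi(F(y))+L_b(x'-x)\bar\phi(F(y))\}}{\sqrt n\,\sigma_nf_X(x)},\qquad\zeta_i=\zeta(X_i,Y_i).$$

Then $a\mathcal L/\sigma_n$ equals $\mathbb Z_n:=n^{-1/2}\sum_i(e_i\zeta_i-\mathbb E\zeta_i)$. Put $\theta=1/(Nm)$. Call $(x^\circ,\tau^\circ)\in\mathcal X\times[1/2,1)$ a *neighbor* of $(x,\tau)$ if $\|x^\circ-x\|+|r(\tau^\circ)-r|\le n^{-A_0}$, where $A_0$ is a large constant.

**Lemma A.4.** *Compute the intercept $\hat\xi$ of (3) at a neighbor of $(x,\tau)$, from the observations with $e_i\ne0$. Inside the square, replace each $Y_i$ by its projection $Y_i'$ on a possibly random interval containing $\{q_u:u\in\mathcal C\}$. Suppose that $Y_i'\in[q_\theta,q_{1-\theta}]$ whenever $e_i\ne0$ and $\|X_i-x^\circ\|\le h$. Then the following hold on $\mathcal E$.*

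*(i) We have $(\hat\xi-\xi)/\sigma_n=\mathbb Z_n+O(m^{3/2}\epsilon^\nu+\sqrt k\,\eta^2)$.*

*(ii) We have $\hat\xi=\sum l_iY_i'$, with weights $0\le l_i\le C/k$ that do not depend on the projection. If $U_i<\min\mathcal C$, then $l_i\le C2^{-r}/k$. If $U_i>\max\mathcal C$, then $l_i\ge c\,e_iL((X_i-x^\circ)/h)/k$.*

**Proof of Lemma A.4.** Normalize the weights in (3) as

$$\omega_i=e_iL\big((X_i-x^\circ)/h\big)\,\widehat F(Y_i|x^\circ)^{r(\tau^\circ)-1}\big/\{kf_X(x)\}.$$

Form $S$ and $Q$ from these weights and the responses $(Y_i'-\xi)/a$.

Consider first the terms with $U_i\in\mathcal C$. For them $Y_i'=Y_i$, $|z|\le n^C$, and $\hat u\ge1/n$ by (A.8). The kernel is Lipschitz and $M_b(\mathbb R)=1+O(\epsilon)$, so $\|\widehat F(\cdot|x^\circ)-\widehat F(\cdot|x)\|_\infty\le n^{C-A_0}$. For $A_0$ large, the sums of these terms are therefore within $O(1/n)$ of the integrals in Lemma A.3.

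By (A.5), the terms with $U_i>\max\mathcal C$ have total weight $O(\epsilon^2)$. Their responses are $O((r\theta)^{-\gamma})$.

For $U_i<\min\mathcal C$, monotonicity and (A.8) give $\widehat F(Y_i|x^\circ)\le1/2$. These terms thus have total weight $O(r2^{-r}\epsilon^2)$, and their responses are $O(r^\beta\theta^{-\gamma})$.

The terms outside $\mathcal C$ therefore contribute $O(\epsilon^2)$ to $S$, and $O(\epsilon^2(km)^\gamma)=O(m\epsilon^{1+\nu})$ to $Q$. By Lemma A.3,

$$S=\operatorname{diag}(1,\Sigma)+O(\epsilon+\eta),\qquad Q=O(\epsilon+\eta+m\epsilon^{1+\nu}),\qquad Q_0=\mathcal L+O(m\epsilon^{1+\nu}+\eta^2).$$

Now (A.2) and $\sigma_n\asymp a/\sqrt k$ give (i).

The expansion of $S$ also shows that $l_i=\omega_i(1+o(1))$, uniformly in $i$. For $U_i>\max\mathcal C$, (A.8) gives $1-\widehat F(Y_i|x^\circ)\le C\epsilon^2/r$, so the power of $\widehat F$ in $\omega_i$ is at least $1/2$. This proves (ii). □

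**Lemma A.5.** *(i) We have $|\zeta|\le C\sqrt n\,k^{\gamma-1/2}$ and, with $f$ the joint density, $|\mathbb E\zeta_1|+\|\zeta\sqrt f-\psi^0\|_2\le C(\epsilon^\nu+\eta)$.*

*(ii) The maps $\psi^0$ and $\log\sigma_n$ are $C\ell$-Lipschitz functions of $(x/h,\log r)$. The map $\xi$ is an $n^C$-Lipschitz function of $(x,r)$.*

**Proof of Lemma A.5.** (i) The bounds on $|\zeta|$ and $|\mathbb E\zeta_1|$ follow from (A.7) and Lemma A.2(ii), using $\int\bar\phi\,d\lambda=0$ and $\int\bar\chi\,d\lambda=O(\epsilon^{2-2\gamma})$.

For any $g$, the function $ar(\sqrt n\sigma_n)^{-1}L_h(x'-x)g(F(y))\sqrt{f(x,y)}$ has $L^2$ norm at most $C\|g\|_{L^2(\lambda)}$. The same holds with $L_b$. We pass from $\zeta\sqrt f$ to $\psi^0$ by replacing $f(x',y)$ by $f(x,y)$, and then $(\bar\chi,\bar\phi)$ by $(zj,\phi_0)$. By Lemma A.2 and (A.7), these changes cost $O(\eta+\epsilon^{-2\gamma}n^{-3/2})$ and $O(\epsilon^{1-2\gamma})$.

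(ii) Let $\partial$ denote differentiation at fixed $y$ along a segment in $(x,\log r)$, at unit speed. Use (E1), (A.6) and $r|\log u|\le t\Lambda(u)$. At $u=F(y|x)$, the logarithms of $f(y|x)$, $F^{r-1}$ and $F^{r-2}$ then have derivatives bounded by

$$C(1+t)\Lambda^\kappa(u)\le C\ell(1+t)\log^\kappa(e/\rho).$$

The factor $(1+t)\log^\kappa(e/\rho)$ does not affect the boundedness of the integrals in Lemma A.1(i) with $p<1$. Those bounds also justify differentiating under the integral sign almost everywhere, by Fubini's theorem along the segment. Since $J(F)f(\cdot|x)$ integrates to one,

$$|\partial\xi|=\Big|\int(y-\xi)\,\partial\{J(F)f(y|x)\}\,dy\Big|\le C\ell a.$$

This proves the claim on $\xi$. The product rule then gives $\|\partial\{\chi\sqrt{f(\cdot|x)}\}\|_2\le C\ell a\sqrt r$. Next,

$$\phi(y)\sqrt{f(y|x)}=\int\Big[\{\mathbb 1(y\le y')-F(y')\}\sqrt{f(y|x)}\Big](y'-\xi)\,r(r-1)F(y')^{r-2}f(y'|x)\,dy'.$$

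With $u=F(y')$, the bracket and its derivative have $L^2(dy)$ norm at most $C\sqrt{u(1-u)}\Lambda^\kappa(u)$. Minkowski's inequality gives

$$\|\partial\{\phi\sqrt{f(\cdot|x)}\}\|_2\le Ca\sqrt r\int\sqrt{t/u}\;j\,\{|z|(1+t)\Lambda^\kappa+\ell\}\,d\lambda\le C\ell a\sqrt r.$$

Finally, $\|\psi\|_2\asymp a\sqrt r\,h^{-d/2}$ and $L$ is Lipschitz. Hence $\|\partial\psi\|_2\le C\|\psi\|_2(\ell+\|\partial x\|/h)$, which implies the claims on $\psi^0$ and $\log\sigma_n$. □

**Proof of Theorem 2.** The assumptions say that $k\to\infty$ and $k\eta^4\to0$. Take $m=\log^2k$ and $e_i\equiv1$. Then $\mathbb P(\mathcal E)\to1$.

By Lemma A.2(i), the probability that some $i$ has $\|X_i-x\|\le h$ and $U_i\notin[\theta,1-\theta]$ is $O(N\theta)=o(1)$. So, with probability tending to one, Lemma A.4(i) applies with $Y_i'=Y_i$. Its remainder tends to zero. By Lemma A.5(i), $\mathbb Z_n$ has variance tending to one and uniformly vanishing summands. Lindeberg's theorem completes the proof. ∎

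The last two proofs use three published results. They concern the maximum norms of centered random vectors of dimension at most $n^C$, with variances in $[1/2,2]$.

**(G1)** If such a vector is a sum of $n$ independent centered vectors with coordinates bounded by $\delta$, its maximum norm is within Kolmogorov distance $C(\delta^2\log^7n)^{1/6}$ of that of the Gaussian vector with the same covariance [7, Proposition 2.1].

**(G2)** If two such vectors are Gaussian and their covariances differ entrywise by at most $\delta<1$, their maximum norms are within Kolmogorov distance $C\delta^{1/3}\log^{2/3}(n/\delta)$ [6, Theorem 2].

**(G3)** If such a vector is Gaussian, its maximum norm lies in a given interval of length $\delta$ with probability at most $C\delta\sqrt{\log n}$. This is Nazarov's inequality [7, Lemma A.1].

**Proof of Theorem 3.** Take $m=\log^3n$. The assumptions give, uniformly on $\Theta_n$,

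$$\epsilon^\nu+\eta+k^{\gamma-1/2}\le C\log^{-6}n,\qquad m^{3/2}\epsilon^\nu+\sqrt k\,\eta^2=o(1/\log n).\tag{A.9}$$

They also give $h=O(n^{-1/(d+4)})$. Choose a grid $\mathcal G\subset\Theta_n$ of at most $n^C$ points such that every $\vartheta^\circ\in\Theta_n$ is a neighbor of some $\vartheta\in\mathcal G$. Levels below $1/2$ are handled by reflection.

*Part (i).* Fix $(x,\tau)\in\mathcal G$ and count only observations with $e_i\ne0$. The number with $\|X_i-x\|\le h/2$ and $U_i>1-m/N$ is binomial with mean at least $cm$. It exceeds $n_0$ outside an event of probability $e^{-cm}$. The same holds for $U_i<m/N$. The number with $\|X_i-x\|\le2h$ and $U_i\notin[\theta,1-\theta]$ is binomial with mean $o(1)$. It is at most $n_0$ outside an event of probability $e^{-n_0}$.

Since $\mathcal C\subset[m/N,1-m/N]$, the Winsorization then meets the conditions of Lemma A.4 at every neighbor. Combine that lemma with Lemma A.5(ii) and a union bound over $\mathcal G$. With probability at least $1-n^{-2}$,

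$$\sup_{\vartheta^\circ\in\Theta_n}\left|\frac{\tilde\xi(\vartheta^\circ)-\xi(\vartheta^\circ)}{\sigma_n(\vartheta^\circ)}-\mathbb Z_n(\vartheta)\right|=o(1/\log n),\tag{A.10}$$

where the right side is deterministic. With random $e_i$, the same statement holds for $\tilde\xi^*$. From now on in this proof, $e_i\equiv1$.

By Lemma A.5(i) and (A.9), the summands of $\mathbb Z_n$ are $O(\log^{-6}n)$, and its covariances are within $O(\log^{-6}n)$ of those of $\mathbb G_n$. By (G1) and (G2), the Kolmogorov distance between $\max_{\mathcal G}|\mathbb Z_n|$ and $\max_{\mathcal G}|\mathbb G_n|$ tends to zero.

Lemma A.5(ii) and Dudley's entropy bound show that $\mathbb G_n$ has a continuous version, and that $\mathbb E\sup|\mathbb G_n(\vartheta^\circ)-\mathbb G_n(\vartheta)|=O(1/n)$ for $A_0$ large. By (G3), errors of order $o_{\mathbb P}(1/\sqrt{\log n})$ do not affect the approximation. This proves (i).

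There are also constants $c_1,C_1>0$ such that, with probability tending to one,

$$\sup_{\Theta_n}|\mathbb G_n|\ \text{ and }\ \mathcal S_n(\tilde\xi)\ \text{ lie in }\ \big[c_1\sqrt{\log n},\,C_1\sqrt{\log n}\big].\tag{A.11}$$

For $\mathbb G_n$, the upper bound is a union bound over $\mathcal G$. The lower bound holds because $\phi_{x,1/2}=0$, so the variables $\mathbb G_n(x,1/2)$ are independent at $ch^{-d}$ points spaced $3h$ apart. Part (i) transfers both bounds to $\mathcal S_n(\tilde\xi)$.

*Part (ii).* Put $\Delta_n=\{(n\alpha_n)^{1-2\gamma}h^d\}^{-1/2}$, so that (6) reads $\Delta_n=o(\sqrt{\log n})$. With $Y_i'$ the Winsorized responses,

$$\check\xi-\tilde\xi=\sum_il_i(Y_i-Y_i'),\tag{A.12}$$

and at most $2n_0$ terms are nonzero.

For $X_i\in\mathcal O$, let $\pi_i=\min\{F(Y_i|X_i),1-F(Y_i|X_i)\}$. Given $X_i$, this variable is uniform on $(0,1/2)$, so $\max_i(n\pi_i)^{-1}=O_{\mathbb P}(1)$. By Lemma A.2(i), with probability tending to one, $\min(U_i,1-U_i)\ge\pi_i/2$ whenever $\|X_i-x\|\le2h$. Lemmas A.1(ii) and A.4(ii) then give

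$$l_i|Y_i-Y_i'|/\sigma_n\le C(r\pi_i)^{-\gamma}k^{-1/2}\le C\Delta_n(n\pi_i)^{-\gamma}.$$

Call $i$ an *outlier* if $X_i$ is within $h$ of $\mathcal X$ and $n\pi_i\le(\log n)^{5/\gamma}$. Let $\mathcal B$ be the set of points of $\Theta_n$ whose covariate value is within $h$ of some outlier. Outside $\mathcal B$,

$$|\check\xi-\tilde\xi|/\sigma_n\le Cn_0\Delta_n\log^{-5}n=o(1/\log n).$$

The expected number of pairs of outliers within $2h$ of each other is $O(h^d(\log n)^{10/\gamma})=o(1)$. So, with probability tending to one, each window contains at most one outlier. It follows that $\sup_{\mathcal B}|\check\xi-\tilde\xi|/\sigma_n=o_{\mathbb P}(\sqrt{\log n})$.

We next show that $\sup_{\mathcal B}|\tilde\xi-\xi|/\sigma_n=o_{\mathbb P}(\sqrt{\log n})$. Let $\mathbb Z_n^{(i)}$ be $\mathbb Z_n$ without its $i$th summand. It is independent of $(X_i,Y_i)$ and differs from $\mathbb Z_n$ by $o(1)$. Condition on $(X_i,Y_i)$ and consider the grid points whose covariate value is within $2h$ of $X_i$. On each side of $\tau=1/2$, select a subset of at most $(\log n)^C$ of them that is $\ell^{-2}$-dense among them in $(x/h,\log r)$.

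Fix $\delta>0$. At a selected point, Bernstein's inequality gives $|\mathbb Z_n^{(i)}|\le\delta\sqrt{\log n}$ outside an event of probability $2n^{-c\delta^2}$. By Lemma A.5, the increment from any of the grid points considered to the nearest selected point has variance $O(\log^{-2}n)$. It exceeds $\delta\sqrt{\log n}$ in absolute value with probability at most $2\exp(-c\delta^2\log^3n)$.

So the local maximum of $|\mathbb Z_n^{(i)}|$ exceeds $2\delta\sqrt{\log n}$ with conditional probability bounded by a negative power of $n$. The expected number of outliers is $O((\log n)^{5/\gamma})$. A union bound and (A.10) prove the claim.

Both standardized errors are thus $o_{\mathbb P}(\sqrt{\log n})$ on $\mathcal B$, and they differ by $o(1/\log n)$ elsewhere. By (A.11), $\mathcal S_n(\check\xi)=\mathcal S_n(\tilde\xi)+o_{\mathbb P}(1/\log n)$. Part (i) and (G3) give (5).

*Part (iii).* Suppose that (6) fails, so that $\Delta_n\ge c_2\sqrt{\log n}$ along a subsequence. Fix $\delta>0$. With probability tending to $1-\exp\{-\delta\,\mathbb P(X\in\mathcal X_0)\}>0$, some $i$ has $X_i\in\mathcal X_0$ and $F(Y_i|X_i)>1-\delta/n$. Since $Y>0$, this observation satisfies

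$$Y_i\ge a^+(2\delta/n|X_i)\ge c(n/\delta)^\gamma.$$

Evaluate (A.12) at $(X_i,1-\alpha_n)$. There $Y_i'\le q_{1-\theta}\le C(Nm)^\gamma=o(n^\gamma)$, so $Y_i$ is clipped from above. Lemma A.4(ii) and $L(0)>0$ give $l_i\ge c/k$. Also $\sigma_n\le Cr^\gamma/\sqrt k$ and $r\asymp1/\alpha_n$. After division by $\sigma_n$, the $i$th term of (A.12) is at least $c\delta^{-\gamma}\Delta_n$, where $c$ does not depend on $\delta$.

The other terms clipped from above are nonnegative. Those clipped from below have original and modified responses in $(0,C]$. After division by $\sigma_n$, they total $O(n_02^{-r}r^\beta/\sqrt k)=o(1)$. Hence, with probability bounded away from zero along the subsequence,

$$\mathcal S_n(\check\xi)\ge(c\,c_2\delta^{-\gamma}-C_1)\sqrt{\log n}-o(1).$$

For small $\delta$ this exceeds $C_1\sqrt{\log n}$. By (A.11), (5) fails. ∎

**Proof of Corollary 1.** Subtract the two versions of (A.10). By Markov's inequality, with probability tending to one, the expansion

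$$(\tilde\xi^*-\tilde\xi)(\vartheta^\circ)/\sigma_n(\vartheta^\circ)=\mathbb Z_n^*(\vartheta)+o(1/\log n),\qquad\mathbb Z_n^*=n^{-1/2}\sum_i(e_i-1)\zeta_i,$$

holds uniformly with conditional probability at least $1-1/n$.

Given the data, $\mathbb Z^*_n$ is a sum of independent centered terms bounded by $C\log^{-6}n$. Its covariances are $n^{-1}\sum_i\zeta_i(\vartheta)\zeta_i(\vartheta')$. Each of these sums has terms and variance of order $O(\log^{-12}n)$. By Bernstein's inequality and Lemma A.5(i), all of them are within $C\log^{-5}n$ of the covariances of $\mathbb G_n$, with probability tending to one.

On that event, the Berry–Esseen theorem shows that the conditional law of each $\mathbb Z_n^*(\vartheta)$ is within Kolmogorov distance $C\log^{-5}n$ of $\mathcal N(0,1)$. Taking medians gives $\sup_{\Theta_n}|\hat\sigma/\sigma_n-1|=o(1/\log n)$.

By (G1)–(G3), the conditional law of $\sup|\tilde\xi^*-\tilde\xi|/\sigma_n$ is within Kolmogorov distance $o_{\mathbb P}(1)$ of the law of $\max_{\mathcal G}|\mathbb G_n|$. The proof of Theorem 3(i) gives the same approximation for the law of $\mathcal S_n(\tilde\xi)$. Replacing $\sigma_n$ by $\hat\sigma$ changes both statistics by $o_{\mathbb P}(1/\sqrt{\log n})$, which is negligible by (G3).

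The law of $\max_{\mathcal G}|\mathbb G_n|$ is continuous. For each small $\delta>0$, $\hat c_p$ therefore lies between its quantiles of orders $p-\delta$ and $p+\delta$ with probability tending to one. The coverage probability is then within $\delta+o(1)$ of $p$, and we let $\delta\to0$. ∎
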